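\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Es}{\overline{\mathbb E}}
\renewcommand{\P}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tc}{\widehat\theta_c}
\newcommand{\td}{\widehat\theta_\Delta}
\newcommand{\tr}{\widehat\theta_R}

\title{Recentered FaDIn: Optimal Discretization Error for Hawkes Processes
with General Parametric Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
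Hawkes processes with general parametric kernels can be fitted quickly by
rounding the events to a grid and minimizing a least-squares loss, as in the
FaDIn method. The available guarantee places the result within $O(\Delta)$ of
the continuous-time estimator, provided that the stepsize $\Delta$ is below the
smallest gap between events. This work removes that condition and finds the
exact order of the error for a well-specified model, as the horizon $T$ grows
and $\Delta\to0$. The error of FaDIn consists of an explicit bias and a
fluctuation. Recentering the gradient removes the bias and requires no further
pass over the data. The remaining error is of order $\Delta/\sqrt T$ for kernels
that vanish at both ends of their support, and at most $\sqrt{\Delta/T}$ in
general. In the first case, no function of the gridded data does better, even in
the constant. For kernels with a jump, such as the Truncated Gaussian and the
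Truncated Exponential, the second rate is optimal when $T\Delta\to\infty$. In
particular, after recentering, discretization is negligible compared with the
statistical error however slowly $\Delta$ tends to zero.
\end{abstract}

\section{Introduction}

Multivariate Hawkes processes \citep{hawkes} describe streams of events in which
each occurrence raises the rate of later ones. The timing of this influence is
encoded by kernels, which can be estimated by maximum likelihood or by least
squares \citep{rbs,bacry}. For smooth parametric kernels with finite support,
the least-squares estimator $\tc$ computed from exact timestamps on $[0,T]$ is
asymptotically normal at rate $T^{-1/2}$ \citep{davis}.

To make least squares fast beyond exponential kernels, \citet{fadin} introduced
FaDIn. It rounds the events to a grid of stepsize $\Delta$ and summarizes them
by a few precomputed arrays. Their main theoretical result, Proposition~2,
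states that the resulting estimator satisfies $\|\td-\tc\|=O(\Delta)$ when
$\Delta$ is smaller than every gap between two events. \citet{siviero} extend
this bound to space-time processes, under the same kind of separation condition.
Separation forces $\Delta=O(1/T)$, hence a grid with at least of order $T^2$
points. This leaves open what happens on coarser grids, and whether $\Delta$ is
the right order.

Inference from bin counts has also been studied through autoregressions
\citep{kirchner,poignard}, latent event times \citep{shlomovich,chen}, and the
Whittle likelihood, which achieves the rate $T^{-1/2}$ at a fixed bin width
\citep{cheysson}. The coarse-grained models of \citet{koyama} and \citet{uda}
reproduce the first two moments of the counts to a higher order in $\Delta$ than
the usual binned approximation. These works compare an estimator with the true
parameter, or one model with another. To our knowledge, none determines how
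closely the estimator computed from the exact timestamps can be recovered from
the counts.

This paper answers that question. First, we expand $\td-\tc$ with no separation
condition and no relation between $T$ and $\Delta$. Second, we remove the bias by
subtracting from the discretized gradient its mean under the model. For
continuous kernels, this improves the bound $O(\Delta)$ by a factor $\sqrt T$.
Third, we prove matching lower bounds over all functions of the counts.
Recentering an estimating equation is a classical device. It is used for
discretely observed diffusions \citep{bibby}, in indirect inference \citep{gmr}
and in iterative bias correction \citep{kuk}. What is new here is the exact size
of the error that remains, and its optimality.

\section{Recentered Discretized Inference for Hawkes processes}

We fix the model, define the estimator, and then state the results.

\subsection{Hawkes processes}

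Let $N=(N^1,\dots,N^p)$ be a Hawkes process started with an empty history at
time $0$ and observed on $[0,T]$. Its intensity is $\lambda(\cdot\,;\theta^*)$,
where
\[
\lambda_i(t;\theta)=\mu_i+\sum_{j=1}^p\int_{[0,t)}\phi_{ij}(t-s;\theta)\dd N^j_s .
\]
The parameter $\theta=(\mu,\eta)$ ranges over a compact convex set
$\Theta\subset\R^d$, $d>p$, with $\theta^*$ in its interior. The kernels depend
only on $\eta$. A dot denotes the gradient in $\theta$ and a prime the derivative
in time. The reference estimator $\tc$ minimizes over $\Theta$ the loss
\[
\ell(\theta)=\frac1T\sum_{i=1}^p\Big(\int_0^T\lambda_i(t;\theta)^2\dd t
-2\int_0^T\lambda_i(t;\theta)\dd N_t^i\Big).
\]
Dividing by $T$ instead of the total number of events $N_T$ does not change the
minimizers.

We write $\Es_\theta$ for expectation under the stationary process with
parameter $\theta$, and $\Es=\Es_{\theta^*}$. Let $\psi=\sum_{n\ge1}\phi^{*n}$.
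The stationary mean intensity is $m=(I-\int\phi)^{-1}\mu$. The density of pairs
of distinct events, one of type $i$ at time $s+u$ and one of type $j$ at time
$s$, is
\begin{equation}\label{eq:rho}
\rho_{ij}(u)=m_im_j+m_j\psi_{ij}(u)+m_i\psi_{ji}(-u)
+\sum_l m_l\int\psi_{il}(u+v)\psi_{jl}(v)\dd v .
\end{equation}
It solves the Wiener--Hopf equation of \citet{hawkes},
\begin{equation}\label{eq:wh}
\rho_{ij}(u)=\mu_im_j+m_j\phi_{ij}(u)+\sum_k(\phi_{ik}*\rho_{kj})(u),\qquad u>0 .
\end{equation}

\subsection{Recentered FaDIn}

\noindent\textbf{Finite support kernels.} The following assumption is in force
throughout. It allows kernels whose support moves with the parameter.

\begin{assumption}\label{ass}
\emph{(a)} For every $\theta\in\Theta$, the baselines are positive, the kernels
are nonnegative and vanish outside $(0,W]$, and $\int\phi$ has spectral radius
less than one.

\emph{(b)} The functions $\phi$ and $\dot\phi$ are Lipschitz on
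$(0,W]\times\Theta$. There are finitely many Lipschitz maps $\Theta\to\R$, called
knots and including the constants $0$ and $W$, such that off their graphs $\phi$
is $C^3$ in $(t,\theta)$, with bounded derivatives up to order three.

\emph{(c)} If $\eta\ne\eta^*$, then
$\phi(\cdot\,;\theta)\ne\phi(\cdot\,;\theta^*)$. If $v\in\R^d$ has a nonzero
$\eta$-component, then $v^\top\dot\phi_{ij}(\cdot\,;\theta^*)\not\equiv0$ for
some $i,j$.
\end{assumption}

We speak of the \emph{continuous case} when $\phi(0+;\theta)=\phi(W;\theta)=0$
for all $\theta$, and we set
\[
\omega=\Delta\ \text{ in the continuous case},\qquad
\omega=\sqrt\Delta\ \text{ otherwise}.
\]

\noindent\textbf{Discretization.} Let $T=G\Delta$ and $W=L\Delta$ with integers
$G$ and $L$. A time $t$ is rounded to the nearest point $\tilde t$ of
$\{0,\Delta,\dots,G\Delta\}$. The times rounded to a given point form a bin. The
first and last bins have length $\Delta/2$, and the others are called full. Let
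$z_i[n]$ count the events of type $i$ rounded to $n\Delta$, and let $\cZ$ be the
$\sigma$-field generated by these counts. The FaDIn estimator $\td$ minimizes
\[
\ell_\Delta(\theta)=\frac1T\sum_{i=1}^p\sum_{n=0}^G
\big(\Delta\tilde\lambda_i[n]^2-2z_i[n]\tilde\lambda_i[n]\big),\qquad
\tilde\lambda_i[n]=\mu_i+\sum_{j=1}^p\sum_{\tau=1}^L\phi_{ij}(\tau\Delta)z_j[n-\tau].
\]

\noindent\textbf{Loss and recentering.} When the data have parameter $\theta$,
the gradient $\nabla\ell(\theta)$ is centered, but $\nabla\ell_\Delta(\theta)$ in
general is not. Its long-run mean is
\[
\beta_\Delta(\theta)=2\sum_i\Es_\theta\Big[\nabla_\theta\tilde\lambda_i[0]\,
\big(\tilde\lambda_i[0]-z_i[0]/\Delta\big)\Big],
\]
where the stationary process is binned on the whole grid $\Delta\mathbb Z$. Put
$\Lambda(v)=\Delta^{-1}(1-|v|/\Delta)_+$, and $\bar F=F*\Lambda$ for a function
$F$. Then $\Es_\theta z_j[n]=\Delta m_j$ and
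$\Es_\theta z_i[n]z_j[n']=\Delta^2\bar\rho_{ij}((n-n')\Delta)
+\Delta m_j\one\{i=j,\,n=n'\}$. Therefore
\begin{align}
\beta_\Delta(\theta)&=2\sum_i\dot\mu_i\,\epsilon_i
+2\Delta\sum_{i,j}\sum_{\tau=1}^L\dot\phi_{ij}(\tau\Delta)\,\epsilon_{ij}[\tau],
\label{eq:beta}\\
\epsilon_i&=\mu_i-m_i+\Delta\sum_{k,\tau}\phi_{ik}(\tau\Delta)m_k,\nonumber\\
\epsilon_{ij}[\tau]&=\mu_im_j+m_j\phi_{ij}(\tau\Delta)-\bar\rho_{ij}(\tau\Delta)
+\Delta\sum_{k,\tau'}\phi_{ik}(\tau'\Delta)\bar\rho_{kj}((\tau-\tau')\Delta).\nonumber
\end{align}
This expression does not involve the data or $T$. Besides the kernels, it uses
$m$ and $O(p^2L)$ values of $\bar\rho$, which are deterministic integrals given
by \eqref{eq:rho}.

\medskip
\noindent\textbf{Optimization.} Starting from $\theta^{(0)}=\td$, define
\begin{equation}\label{eq:iter}
\theta^{(k+1)}\in\operatorname*{arg\,min}_{\theta\in\Theta}
\big\{\ell_\Delta(\theta)-\beta_\Delta(\theta^{(k)})^\top\theta\big\}.
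\end{equation}
The \emph{recentered estimator} $\tr$ is the limit of this sequence if it exists,
and $\td$ otherwise. Each round is a FaDIn problem with an added linear term, so
it uses the same precomputed arrays and has the same cost per gradient step. In
the analysis, $\beta_\Delta$ is evaluated exactly and minimizers are global.
Minimizers are chosen measurably, and as functions of the counts for the
discretized problems.

\subsection{Impact of the discretization}

The total error of an estimator $\bar\theta$ built from the counts splits as
\[
\bar\theta-\theta^*=\underbrace{\tc-\theta^*}_{\text{statistical error}}
+\underbrace{\bar\theta-\tc}_{\text{discretization error}} .
\]
The first term is $O_\P(T^{-1/2})$, and we study the second. \emph{All limits are
taken along an arbitrary sequence with $T\to\infty$ and $\Delta\to0$.} We first
describe the perturbation of the gradient, starting with its mean. With all
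quantities evaluated at $\theta^*$, let
\begin{align*}
a_{ik}(v)&=\dot\mu_im_k+\sum_j\int_0^W\dot\phi_{ij}(u)\rho_{kj}(u-v)\dd u,\\
\beta_1&=\sum_{i,j}\Big(m_j\phi_{ij}(W)\dot\phi_{ij}(W)+\phi_{ij}(W)a_{ij}(W)
-\phi_{ij}(0+)a_{ij}(0)\Big),\qquad
\beta_2=\frac16\sum_{i,j}m_j\int_0^W\phi_{ij}'\,\dot\phi_{ij}' .
\end{align*}

\begin{proposition}\label{prop:bias}
The map $\beta_\Delta$ is bounded by $C\omega^2$ and is $C\omega^2$-Lipschitz on
$\Theta$. Moreover, $\beta_\Delta(\theta^*)=\Delta\beta_1+O(\Delta^2)$. In the
continuous case, if $\phi(\cdot\,;\theta^*)$ is $C^1$ on $\R$, then
$\beta_\Delta(\theta^*)=\Delta^2\beta_2+O(\Delta^3)$.
\end{proposition}

The proof is in Appendix~\ref{app:bias}. For $C^1$ kernels, discretization thus
acts to leading order like the roughness penalty
$\frac{\Delta^2}{12}\sum_{i,j}m_j(\theta^*)\int(\phi_{ij}')^2$. This is an
analogue of Sheppard's correction for grouped data, and of the link between input
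noise and regularization \citep{bishop}.

To describe the fluctuation, let $g_{ij}(u;\theta)=\nabla_\theta K_{ij}(u;\theta)$,
where
\[
K_{ij}(u;\theta)=\sum_l\int\phi_{li}(v)\phi_{lj}(v+u)\dd v-\phi_{ij}(u)-\phi_{ji}(-u).
\]
Write $t_x$ and $i_x$ for the time and type of an event $x$. In the continuous
case $g$ is Lipschitz. We set $g'=0$ where the derivative does not exist, and
define
\[
A_x=\sum_{y\ne x}g'_{i_xi_y}(t_x-t_y;\theta^*),\qquad
\Sigma=\frac13\,\Es\sum_{x:\,t_x\in[0,1]}A_xA_x^\top .
\]

\begin{proposition}\label{prop:grad}
Let $D=\nabla\ell_\Delta-\nabla\ell$ and $\zeta=D(\theta^*)-\E D(\theta^*)$. Then
$\E\|\zeta\|^2\le C\omega^2/T$, and for every $M>0$,
\[
\sup_{\|\theta-\theta^*\|\le M/\sqrt T}\|D(\theta)-\beta_\Delta(\theta)-\zeta\|
=o_\P\big(\omega/\sqrt T\big).
\]
In the continuous case, the Prokhorov distance between $\mathcal N(0,\Sigma)$ and
the conditional law of $\sqrt T\zeta/\Delta$ given $\cZ$ tends to zero in
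probability.
\end{proposition}

The proof is in Appendix~\ref{app:grad}. We now pass from gradients to
estimators. Let
$H=2\sum_i\Es[\dot\lambda_i(0;\theta^*)\dot\lambda_i(0;\theta^*)^\top]$, where the
intensity uses the whole stationary past. This matrix is positive definite by
Lemma~\ref{lem:lin}. In the continuous case, put $\Gamma=H^{-1}\Sigma H^{-1}$.

\begin{theorem}\label{thm:upper}
\emph{(a)} With probability tending to one, the iteration \eqref{eq:iter}
converges and $\|\theta^{(k)}-\tr\|\le(C\omega^2)^{k+1}$ for all $k\ge0$.

\emph{(b)} The recentered estimator satisfies
\[
\|\tr-\tc\|=O_\P\Big(\min\big\{\Delta,\ \omega/\sqrt T\big\}\Big).
\]
In the continuous case, the $\eta$-block of $\Gamma$ is positive definite and
\[
\frac{\sqrt T}{\Delta}\,(\tr-\tc)\ \Longrightarrow\ \mathcal N(0,\Gamma).
\]

\emph{(c)} The FaDIn estimator satisfies
\[
\td-\tc=-H^{-1}\beta_\Delta(\theta^*)+(\tr-\tc)+o_\P(\omega^2).
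\]
In particular, $\|\td-\tc\|$ is always $O_\P(\Delta)$, and it is
$O_\P(\Delta^2+\Delta/\sqrt T)$ in the continuous case.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. No separation between events is
assumed. That condition fails with probability tending to one when
$T\Delta\to\infty$, because the number of pairs of events closer than $\Delta$
has mean at least $cT\Delta$ and, by Lemma~\ref{lem:mom}, variance at most
$CT\Delta$.

The last result shows that the rates in (b) cannot be improved. It places no
limit on computation and even allows knowledge of $\theta^*$.

\begin{theorem}\label{thm:lower}
Let $\bar\theta$ be any sequence of $\cZ$-measurable random vectors in $\R^d$.

\emph{(a)} In the continuous case, for every closed convex set
$\mathcal K=-\mathcal K$,
\[
\limsup\ \P\Big(\frac{\sqrt T}{\Delta}(\bar\theta-\tc)\in\mathcal K\Big)
\le\mathcal N(0,\Gamma)(\mathcal K).
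\]
The estimator $\tr$ attains this bound for every centered ball $\mathcal K$.

\emph{(b)} Suppose that $T\Delta\to\infty$ and that, for some $i,j$,
\begin{equation}\label{eq:jump}
\dot\phi_{ij}(W;\theta^*)\ne0\qquad\text{or}\qquad
\dot\phi_{ij}(0+;\theta^*)\ne\dot\phi_{ji}(0+;\theta^*).
\end{equation}
Then there is a constant $C$, independent of $\bar\theta$, such that for every
$\varepsilon>0$,
\[
\limsup\ \P\Big(\|\bar\theta-\tc\|\le\varepsilon\sqrt{\Delta/T}\Big)\le C\varepsilon .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. The two rates have different origins.
In the continuous case, each of about $T$ events moves $T\nabla\ell$ by an
unobserved amount of order $\Delta$. Under \eqref{eq:jump}, there are about
$T\Delta$ pairs of events for which the counts do not reveal on which side of a
jump the lag falls, and each moves $T\nabla\ell$ by an amount of order one.

\section{Application to usual kernels}

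We specialize the results to the three families used by \citet{fadin}. Each
$\phi_{ij}$ has its own parameters, including an amplitude $\alpha_{ij}$ with
$\alpha_{ij}^*>0$. We take $\Theta$ to satisfy Assumption~\ref{ass}(a), with
widths and decay rates bounded away from zero. In each family the derivatives
with respect to the parameters are linearly independent, and
Assumption~\ref{ass} holds.

\medskip
\noindent\textbf{Raised Cosine.} Here $\phi(t)=\alpha[1-\cos(\pi(t-t_0)/\sigma)]$
on $[t_0,t_0+2\sigma]\subset[0,W]$, with knots $t_0$ and $t_0+2\sigma$. This is
the continuous case, and $\phi$ is $C^1$. Since
$\int(\phi')^2=\pi^2\alpha^2/\sigma$,
\[
\beta_2=\frac{\pi^2}{12}\sum_{i,j}m_j\,\nabla_\theta\big(\alpha_{ij}^2/\sigma_{ij}\big)\ne0 .
\]

\noindent\textbf{Truncated Exponential.} Condition \eqref{eq:jump} holds because
$\partial_\alpha\phi(W)>0$. The $\mu_i$-coordinate of $\beta_1$ is
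$\sum_jm_j(\phi_{ij}(W)-\phi_{ij}(0+))<0$, so $\beta_1\ne0$.

\medskip
\noindent\textbf{Truncated Gaussian.} Condition \eqref{eq:jump} holds for the
same reason. For $p=1$, the $\mu$-coordinate of $\beta_1$ is nonzero unless the
Gaussian is centered at $W/2$. In that case the $\alpha$-coordinates of $a(0)$
and $a(W)$ agree by symmetry, so the $\alpha$-coordinate of $\beta_1$ is
$m\phi(W)^2/\alpha>0$. Hence $\beta_1\ne0$.

\medskip
Call discretization \emph{negligible} for $\bar\theta$ if
$\sqrt T(\bar\theta-\tc)\to0$ in probability. Proposition~\ref{prop:bias} and the
two theorems give the following exact orders and conditions. In the second row,
the error orders are for $T\Delta\to\infty$.

\begin{center}
\begin{tabular}{lcccc}
\hline
&\multicolumn{2}{c}{FaDIn}&\multicolumn{2}{c}{Recentered FaDIn}\\
&error&negligible iff&error (optimal)&negligible if\\
\hline
Raised Cosine&$\Delta^2+\Delta/\sqrt T$&$T\Delta^4\to0$&$\Delta/\sqrt T$&$\Delta\to0$\\
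Truncated kernels, $\beta_1\neq0$&$\Delta$&$T\Delta^2\to0$&$\sqrt{\Delta/T}$&$\Delta\to0$\\
\hline
\end{tabular}
\end{center}

FaDIn therefore needs a grid of size $G\gg T^{5/4}$ or $G\gg T^{3/2}$, whereas
$G\gg T$ suffices after recentering.

\section{Discussion}

The discretization error of FaDIn has a deterministic part, which can be computed
from the model and removed, and a random part, whose order cannot be reduced.
Once the first part is removed, the grid may be refined arbitrarily slowly.

The results have three limits. Unlike the pathwise bound of \citet{fadin}, they
hold in probability as $T\to\infty$, for a well-specified and piecewise $C^3$
model. The lower bounds concern the recovery of $\tc$, and are not efficiency
bounds for estimating $\theta^*$. Finally, for kernels with jumps we obtain the
optimal rate but not the optimal constant, and only under \eqref{eq:jump} with
$T\Delta\to\infty$.

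\appendix
\section{Technical details}

This appendix contains all proofs. The constants $c,C>0$ may change from line to
line and do not depend on $T$, $\Delta$ or the running parameter $\theta$. We
take $\Delta<\min(1,W)$ and $T$ large. Events are points of
$\mathcal X=[0,T]\times\{1,\dots,p\}$, equipped with Lebesgue times counting
measure. For $x=(t,i)$ and $y=(s,j)$ we write $u=t-s$ and
$\tilde u=\tilde t-\tilde s$, so that $|\tilde u-u|\le\Delta$. Sums over $x,y$
run over events. Bounds on vectors and matrices are meant coordinatewise.

\subsection{Preliminary lemmas}

We use the cluster representation of \citet{oakes}. Immigrants of type $i$ arrive
at rate $\mu_i$, and an event $(s,j)$ has children of type $i$ at rate
$\phi_{ij}(\cdot-s)$. The clusters form a Poisson process. Their sizes have an
exponential moment, since the branching is subcritical with Poisson offspring.

\begin{lemma}\label{lem:mom}
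\emph{(i)} The factorial moment densities of each order are bounded. Those of the
empty-start and stationary processes differ by at most $Ce^{-c\min_at_a}$ at
times $t_1,\dots,t_n\ge0$.

\emph{(ii)} Let $F$ be a function on $\mathcal X^n$ that vanishes unless all
times are within $4W$ of one another. Its sum over $n$-tuples of distinct events
satisfies $\E|\sum F|\le C\|F\|_1$ and $\Var(\sum F)\le C\|F\|_2^2$.

\emph{(iii)} Fix $R$ and $n$. For integers $0\le k\le T$, let $F_k$ depend only
on the events in $[k-R,k+R]$, with $|F_k|\le(1+N([k-R,k+R]))^n$. Then
$\Var(\sum_kF_k)\le CT$.

\emph{(iv)} The quantities $m$ and $\rho(u)$ are bounded and Lipschitz in
$\theta$, uniformly in $u$, and $\rho$ has bounded variation in $u$. In the
continuous case, $u\mapsto\rho(u;\theta)-\rho(u;\theta')$ is
$C\|\theta-\theta'\|$-Lipschitz.
\end{lemma}

\begin{proof}
For small $c$, the spectral radius of $\int e^{ct}\phi(t)\dd t$ is less than one
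on the compact set $\Theta$. Hence $\int e^{ct}\psi(t)\dd t\le C$, and
$\psi=\phi+\phi*\psi$ gives $\psi(t)\le Ce^{-ct}$. The empty-start mean intensity
is $m^0(t)=\one_{t\ge0}(I+\int_0^t\psi)\mu$, so
$0\le m-m^0(t)\le Ce^{-c\max(t,0)}$.

(i) The factorial cumulant density of order $n$ of a Poisson cluster process is
the intensity of $n$-tuples of distinct events from a single cluster
\citep[Section 6.3]{dvj}. Following \citet{jhr}, add to such a tuple the most
recent common ancestors of its pairs. This gives a rooted tree with at most $n-1$
added vertices, whose edges are lines of descent with disjoint interiors. By the
branching property, each of the finitely many tree shapes contributes the mean
intensity at its root times the product of $\psi$ over its edges, integrated over
the added vertices.

The total edge length is at least the diameter of the set of vertices, so the
cumulant density is at most $Ce^{-c\,\mathrm{diam}(t_1,\dots,t_n)}$. If the root
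is at time $w$, the total edge length is also at least $\min_at_a-w$. Replacing
$m^0$ by $m$ therefore changes the cumulant density by at most
$Ce^{-c\min_at_a}$. Factorial moment densities are sums over partitions of
products of cumulant densities, which proves (i).

(ii) The first bound follows from (i). For the second, expand the variance over
pairs of tuples $\mathbf x,\mathbf y$ and use
$2|F(\mathbf x)F(\mathbf y)|\le F(\mathbf x)^2+F(\mathbf y)^2$ on the support of
the product. Tuples sharing an event have a bounded joint density and lie within
a bounded distance, so they contribute at most $C\|F\|_2^2$. For disjoint tuples,
the joint density minus the product of the two densities involves only partitions
with a part meeting both tuples. It is thus at most
$Ce^{-c|t_{x_1}-t_{y_1}|}$, which again gives $C\|F\|_2^2$.

(iii) The Poincar\'e inequality \citep[Theorem 18.7]{lp} states that a square
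integrable function of a Poisson process $\Pi$ with intensity $\nu$ satisfies
$\Var F(\Pi)\le\int\E(F(\Pi+\delta_z)-F(\Pi))^2\,\nu(\mathrm dz)$. Apply it to
the clusters born in $[0,T]$, whose total intensity is $T\sum_i\mu_i$. Adding a
cluster of size $b$ changes at most $Cb$ of the $F_k$, each by at most
$2(1+b+N([k-R,k+R]))^n$. By (i), the mean squared change is at most $Cb^{2n+2}$,
and this is integrable under the law of a cluster.

(iv) Use \eqref{eq:rho}, the relation $\psi=\phi+\phi*\psi$, and the identity
\[
\psi_\theta-\psi_{\theta'}=(I\delta_0+\psi_\theta)*(\phi_\theta-\phi_{\theta'})
*(I\delta_0+\psi_{\theta'}).
\]
Convolution with a finite measure is a bounded operation for the supremum norm,
the total variation and the Lipschitz seminorm. The function
$\phi_\theta-\phi_{\theta'}$ is bounded by $C\|\theta-\theta'\|$. In the
continuous case it is also $C\|\theta-\theta'\|$-Lipschitz on $\R$, because
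$\dot\phi$ is then Lipschitz on $\R$.
\end{proof}

We next write both losses as sums over events and pairs of events. Put
\begin{gather*}
J(x,y)=\sum_l\int_0^T\phi_{li}(w-t)\phi_{lj}(w-s)\dd w,\qquad
q(x,y)=J(x,y)-\phi_{ij}(u)-\phi_{ji}(-u),\\
f(x)=2\sum_l\mu_l\int_0^T\phi_{li}(w-t)\dd w+J(x,x)-2\mu_i .
\end{gather*}
Define $f^\Delta$ and $q^\Delta$ by rounding $t$ and $s$ and replacing
$\int_0^TF(w)\dd w$ with $\Delta\sum_{n=0}^GF(n\Delta)$. Expanding the squares
gives, whether or not events share a bin,
\begin{equation}\label{eq:poly}
T\ell=T\|\mu\|^2+\sum_xf(x)+\sum_{x\ne y}q(x,y),\qquad
T\ell_\Delta=(T+\Delta)\|\mu\|^2+\sum_xf^\Delta(x)+\sum_{x\ne y}q^\Delta(x,y).
\end{equation}
With $h_\theta=\dot f^\Delta-\dot f$ and $r_\theta=\dot q^\Delta-\dot q$, we get
\begin{equation}\label{eq:D}
TD(\theta)=\Delta\nabla\|\mu\|^2+\sum_xh_\theta(x)+\sum_{x\ne y}r_\theta(x,y).
\end{equation}
Let $\xi_x=\tilde t_x-t_x$ if $x$ lies in a full bin, and $\xi_x=0$ otherwise.
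Then $\xi$ integrates to zero over every bin. All functions of pairs below vanish
for $|u|>2W$.

\begin{lemma}\label{lem:det}
\emph{(i)} We have $|h_\theta|\le C\Delta$ and
$|r_\theta|\le C\Delta+C\one\{\dist(|u|,\{0,W\})\le\Delta\}$. The indicator can
be dropped in the continuous case. The same bounds hold for $f^\Delta-f$ and
$q^\Delta-q$.

\emph{(ii)} For $\theta\in\Theta$ and $0<\delta\le1$, there is a function
$r^+_{\theta,\delta}$ with $\|r^+_{\theta,\delta}\|_1\le CT\Delta\delta$ and
$\|r^+_{\theta,\delta}\|_2^2\le CT\omega^2\delta$ such that, whenever
$\|\theta'-\theta\|\le\delta$,
\[
|h_{\theta'}-h_\theta|\le C\Delta\delta,\qquad
|r_{\theta'}-r_\theta|\le r^+_{\theta,\delta}.
\]

\emph{(iii)} In the continuous case, $g'$ is bounded and piecewise Lipschitz, and
\[
r_\theta(x,y)=g'_{ij}(\tilde u;\theta)(\xi_x-\xi_y)+\tilde r_\theta(x,y),\qquad
|\tilde r_\theta|\le C\Delta,\qquad
\|h_\theta\|_1+\|\tilde r_\theta\|_1\le C(T\Delta^2+\Delta).
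\]
\end{lemma}

\begin{proof}
For $v\in[0,W]$, set
\begin{equation}\label{eq:env}
e_{\theta,\delta}(v)=C\delta+C\one\{v\text{ is within }C\delta
\text{ of a knot at }\theta\},
\end{equation}
and set $e_{\theta,\delta}=0$ elsewhere. This function is bounded and has
integral $O(\delta)$. If $\|\theta'-\theta\|\le\delta$,
Assumption~\ref{ass}(b) shows that
$F=\dot\phi(\cdot\,;\theta')-\dot\phi(\cdot\,;\theta)$ is Lipschitz on $(0,W]$
with $|F'|\le e_{\theta,\delta}$ almost everywhere. Its jumps at $0$ and $W$ are
$O(\delta)$, and they vanish in the continuous case. In particular, $\phi$ and
$\dot\phi$ are bounded and Lipschitz in $\theta$ for the norm $\|\cdot\|_V$,
defined as the supremum plus the total variation.

An integral $\int_0^TF_1(w-t)F_2(w-s)\dd w$ is
$C\|F_1\|_V\|F_2\|_V$-Lipschitz in $(t,s)$, and differs from its Riemann sum by at
most $C\Delta\|F_1\|_V\|F_2\|_V$. By bilinearity, the integral terms of $f$, $q$,
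$\dot f$ and $\dot q$ produce errors that are $O(\Delta)$ and $C\Delta$-Lipschitz
in $\theta$.

The remaining errors are increments of $\phi$ or $\dot\phi$ between $\pm u$ and
$\pm\tilde u$. They satisfy (i) by the Lipschitz property. For (ii), note that
\[
|F(\tilde u)-F(u)|\le\int_{u-\Delta}^{u+\Delta}e_{\theta,\delta}
+C\delta\,\one\{\dist(u,\{0,W\})\le\Delta\}.
\]
Both terms have integral $O(\Delta\delta)$ in $u$. The first is bounded by
$C\Delta$. The second is bounded by $C$ and is absent in the continuous case.
This proves (ii).

In the continuous case, $\phi$ and $\dot\phi$ are Lipschitz on $\R$, with
piecewise Lipschitz derivatives. The convolution term of $g$ has a Lipschitz
derivative, since one derivative can be put on each factor. So $g'$ is piecewise
Lipschitz, with breaks only at plus or minus a knot.

A compactly supported Lipschitz function $F$ satisfies
$|\Delta\sum_{n\in\mathbb Z}F(n\Delta)-\int F|\le C\Delta^2\|F'\|_V$ by the
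trapezoidal rule. For $t,s\in[W,T-2W]$, this gives $h_\theta=O(\Delta^2)$ and
$r_\theta=g_{ij}(\tilde u)-g_{ij}(u)+O(\Delta^2)$, and here
$\tilde u-u=\xi_x-\xi_y$. Thus $\tilde r_\theta=O(\Delta^2)$, except when $u$ is
within $\Delta$ of a break or a time lies outside $[W,T-2W]$. The exceptional set
has measure $O(T\Delta+1)$, and on it we use the bound $C\Delta$ from (i).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:bias}}\label{app:bias}

For a function $F$, let
$F^{\rm lin}=\Delta\sum_\tau F(\tau\Delta)\Lambda(\cdot-\tau\Delta)$ be its
piecewise linear interpolant on $\Delta\mathbb Z$, and let
$\chi[F]=F^{\rm lin}-\bar F$. Write $\chi=\chi[\phi]$. We have
\[
\Delta\sum_{\tau'}\phi_{ik}(\tau'\Delta)\bar\rho_{kj}(\cdot-\tau'\Delta)
=\phi_{ik}^{\rm lin}*\rho_{kj}.
\]
For $\tau\ge1$, the function $\Lambda(\cdot-\tau\Delta)$ vanishes on
$(-\infty,0]$, so \eqref{eq:wh} can be integrated against it. Together with
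$m=\mu+(\int\phi)m$, this gives
\[
\epsilon_i=\sum_km_k\int\chi_{ik},\qquad
\epsilon_{ij}[\tau]=m_j\chi_{ij}(\tau\Delta)+\sum_k(\chi_{ik}*\rho_{kj})(\tau\Delta).
\]
Substituting in \eqref{eq:beta} yields the exact identity
\begin{equation}\label{eq:beta2}
\beta_\Delta=2\Delta\sum_{i,j}m_j\sum_{\tau=1}^L\dot\phi_{ij}(\tau\Delta)\chi_{ij}(\tau\Delta)
+2\sum_{i,k}\int\chi_{ik}\,a^\Delta_{ik},
\end{equation}
where $a^\Delta_{ik}(v)=\dot\mu_im_k+\Delta\sum_{j,\tau}\dot\phi_{ij}(\tau\Delta)
\rho_{kj}(\tau\Delta-v)$.

\medskip
\noindent\textbf{Uniform bounds.} Let $F$ be $\phi$ or $\dot\phi$. At distance
more than $\Delta$ from the knots, $\chi[F]=O(\Delta^2)$. At any point $v$ such
that $F$ has no jump in $(v-\Delta,v+\Delta)$ and at the two interpolation nodes
used, $\chi[F](v)=O(\Delta)$. Everywhere, $\chi[F]=O(1)$. Hence
\[
\int|\chi[F]|+\Delta\sum_\tau|\chi[F](\tau\Delta)|\le C\omega^2 .
\]
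We have $\nabla_\theta\chi=\chi[\dot\phi]$. The factors $m$, $\dot\phi$ and
$a^\Delta$ in \eqref{eq:beta2} are uniformly bounded and Lipschitz in $\theta$,
by Lemma~\ref{lem:mom}(iv). The first claim follows.

\medskip
\noindent\textbf{First order.} From now on $\theta=\theta^*$. Since $\rho$ and
$\dot\phi$ have bounded variation, $a$ is Lipschitz and $a^\Delta=a+O(\Delta)$
uniformly. Since $\phi$ is Lipschitz on $(0,W]$,
\[
\Delta\sum_{\tau=1}^{L-1}|\chi(\tau\Delta)|=O(\Delta^2),\qquad
\chi(W)=\tfrac12\phi(W)+O(\Delta).
\]
Outside $[-\Delta,\Delta]\cup[W-\Delta,W+\Delta]$, the integral of $|\chi|$ is
$O(\Delta^2)$. Near $0$ and $W$, the kernel is a step function up to an error
$O(\Delta)$. Computing $\chi$ for a step gives
\[
\int_{-\Delta}^{\Delta}\chi=-\frac\Delta2\phi(0+)+O(\Delta^2),\qquad
\int_{W-\Delta}^{W+\Delta}\chi=\frac\Delta2\phi(W)+O(\Delta^2).
\]
Now \eqref{eq:beta2} gives $\beta_\Delta=\Delta\beta_1+O(\Delta^2)$.

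\medskip
\noindent\textbf{Second order.} If $\phi$ is $C^1$ on $\R$, then $\phi'$ is
Lipschitz and $\chi=O(\Delta^2)$ everywhere. Let $b$ be the $1$-periodic function
equal to $w^2-w+1/6$ on $[0,1]$. The density $\Lambda$ has variance
$\Delta^2/6$, so at distance more than $\Delta$ from the knots, Taylor's formula
gives
\[
\chi(v)=-\tfrac12\Delta^2\,b(v/\Delta)\,\phi''(v)+O(\Delta^3).
\]
The function $b$ has mean zero and $\phi''a$ is piecewise Lipschitz, so the second
term of \eqref{eq:beta2} is $O(\Delta^3)$. As $b(0)=1/6$, the first term is
$-\frac{\Delta^2}6\sum_{i,j}m_j\int\dot\phi_{ij}\phi_{ij}''+O(\Delta^3)$. An
integration by parts turns this into $\Delta^2\beta_2+O(\Delta^3)$. \qed

\subsection{The event times given the counts}\label{app:blocks}

Order the events by their rounded times, and cut the sequence wherever two
consecutive rounded times differ by more than $2W$. We call the resulting groups
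\emph{blocks}. The blocks and their sizes $n_B$ are determined by $\cZ$. Events in
different blocks are more than $W$ apart, wherever they lie in their bins.

Label the events of each bin and type in a uniformly random order. By the
likelihood formula for point processes \citep[Sections 7.2--7.3]{dvj}, the event
times have, given $\cZ$, a density on the product of their bins that is
proportional to
\begin{equation}\label{eq:lik}
P=\prod_x\lambda_{i_x}(t_x;\theta^*)\,
\exp\Big(-\sum_l\int_0^T\phi_{li_x}(w-t_x;\theta^*)\dd w\Big).
\end{equation}
Each factor involves a single block. Hence \emph{the blocks are independent given
$\cZ$}.

The next lemma controls their sizes. It relies on the comparison with an
infinite-server queue used by \citet{costa}.

\begin{lemma}\label{lem:blocks}
Every interval of length $3W$ is empty with probability at least some $c_0>0$,
for both the empty-start and the stationary process. For every $\nu\ge1$, we have
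$\E\sum_Bn_B^\nu\le C_\nu T$.
\end{lemma}

\begin{proof}
Continue the process beyond $T$. Let each cluster cover the interval from its
first event to $3W$ after its last event. The length $\varsigma$ of this interval
is at most $W(3+\text{size of the cluster})$, so it has an exponential moment.
Call a time \emph{free} if it is not covered. A given time is free with
probability at least $c_0=\exp(-\E\varsigma\sum_i\mu_i)$, and a free time is
preceded by an empty interval of length $3W$.

Consider the $n$ times $t+n,t+2n,\dots,t+n^2$. The probability that one of them is
covered by an interval of length at least $n$ is at most $Cne^{-cn}$. A shorter
interval covers at most one of them. By the Poisson property, the events that
these times avoid all shorter intervals are therefore independent, and each has
probability at least $c_0$. So $[t,t+n^2]$ contains no free time with probability
at most $Ce^{-cn}$.

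No block straddles a free time, because $3W-\Delta>2W$. If $n$ is the least
positive integer such that $[k+1,k+1+n^2]$ contains a free time, the blocks
starting in $[k,k+1)$ thus satisfy $\sum n_B^\nu\le N([k,k+1+n^2])^\nu$. By the
Cauchy--Schwarz inequality and Lemma~\ref{lem:mom}(i), the expectation of this
bound is at most $C\sum_nn^{2\nu}e^{-cn}<\infty$. It remains to sum over
$k\le T$.
\end{proof}

After an empty interval of length $W$, the process restarts as an independent
empty-start process, whose likelihood is positive. We will use the following
consequence.
\begin{equation}\label{eq:pos}
\parbox{0.85\textwidth}{Under the stationary law, any bounded interval is empty
with positive probability, and its configurations with exactly one or exactly two
events have an almost everywhere positive density.}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:grad}}\label{app:grad}

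Lemma~\ref{lem:det}(i) gives $\|h_\theta\|_2^2+\|r_\theta\|_2^2\le CT\omega^2$.
So \eqref{eq:D} and Lemma~\ref{lem:mom}(ii) give
$\E\|\zeta\|^2\le C\omega^2/T$. Let $\mathcal B$ be the ball of center $\theta^*$
and radius $M/\sqrt T$.

\medskip
\noindent\textbf{Step 1: the mean.} We also evaluate the function \eqref{eq:D} on
stationary processes restricted to $[0,T]$. By Lemmas~\ref{lem:mom}(i)
and~\ref{lem:det}(i),
\[
\E D(\theta)=\Es D(\theta)+O(\Delta/T).
\]
Next,
\[
T\big(\Es D(\theta)-\Es_\theta D(\theta)\big)
=\int h_\theta\,(m_{\theta^*}-m_\theta)+\iint r_\theta\,(\rho_{\theta^*}-\rho_\theta).
\]
In general the right-hand side is $O(T\Delta\|\theta-\theta^*\|)$. In the
continuous case we use Lemma~\ref{lem:det}(iii). The term
$g'(\tilde u)(\xi_x-\xi_y)$ integrates to zero over each product of two bins. On
such a product, $\rho_{\theta^*}-\rho_\theta$ varies by at most
$C\Delta\|\theta-\theta^*\|$, by Lemma~\ref{lem:mom}(iv). The right-hand side is
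then $O((T\Delta^2+\Delta)\|\theta-\theta^*\|)$.

Finally, split the integrals that give $T\Es_\theta D(\theta)$ according to the
bin of $t$. All bins at distance more than $4W$ from $0$ and $T$ contribute the
same amount $\Delta\kappa$, where $\kappa=O(\Delta)$ does not depend on $T$. The
other terms contribute $O(\Delta)$ in total. Hence
$\Es_\theta D(\theta)=\kappa+O(\Delta/T)$. To identify $\kappa$, let
$T\to\infty$ with $\Delta$ fixed. Then
$\Es_\theta\nabla\ell_\Delta(\theta)\to\beta_\Delta(\theta)$, and
$\Es_\theta\nabla\ell(\theta)\to0$ by the compensator identity. So
$\kappa=\beta_\Delta(\theta)$. In both cases we conclude that
\[
\sup_{\theta\in\mathcal B}\|\E D(\theta)-\beta_\Delta(\theta)\|=o(\omega/\sqrt T).
\]

\noindent\textbf{Step 2: uniformity.} We use a covering argument in the manner of
\citet{huber}. Let $D^\circ=D-\E D$. By Lemma~\ref{lem:det}(ii), for
$\|\theta'-\theta\|\le\delta$,
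\[
\|D(\theta')-D(\theta)\|\le Y_{\theta,\delta}
:=\frac CT\Big(\Delta\delta(1+N_T)+\sum_{x\ne y}r^+_{\theta,\delta}(x,y)\Big).
\]
Lemma~\ref{lem:mom}(ii) gives
\[
\E Y_{\theta,\delta}\le C\Delta\delta,\qquad
\Var Y_{\theta,\delta}+\E\|D^\circ(\theta')-D^\circ(\theta)\|^2\le C\omega^2\delta/T .
\]
Fix $\varepsilon>0$ and cover $\mathcal B$ by balls of radius
$\delta=\varepsilon/\sqrt T$ with centers $\theta_a\in\mathcal B$. Their number
can be bounded in terms of $M/\varepsilon$ and $d$. Thus
\[
\sup_{\theta\in\mathcal B}\|D^\circ(\theta)-\zeta\|
\le\max_a\big(\|D^\circ(\theta_a)-D^\circ(\theta^*)\|+Y_{\theta_a,\delta}
+\E Y_{\theta_a,\delta}\big)
\le\frac{C\varepsilon\Delta}{\sqrt T}+O_\P(\omega T^{-3/4}).
\]
Since $\Delta\le\omega$ and $\varepsilon$ is arbitrary, the left-hand side is
$o_\P(\omega/\sqrt T)$. With Step 1, this proves the uniform expansion.

\medskip
\noindent\textbf{Step 3: a conditional central limit theorem.} Assume the
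continuous case, and put
\[
\tilde A_x=\sum_{y\ne x}g'_{i_xi_y}(\tilde t_x-\tilde t_y;\theta^*),\qquad
S=2\sum_x\xi_x\tilde A_x .
\]
The vectors $\tilde A_x$ are determined by $\cZ$. Since
$g'_{ij}(u)=-g'_{ji}(-u)$, we have
$S=\sum_{x\ne y}g'_{ij}(\tilde u)(\xi_x-\xi_y)$. Lemma~\ref{lem:det} gives
$\|h_{\theta^*}\|_2^2+\|\tilde r_{\theta^*}\|_2^2\le C(T\Delta^3+\Delta^2)
=o(T\Delta^2)$. By Lemma~\ref{lem:mom}(ii),
\begin{equation}\label{eq:zetaS}
T\zeta=S-\E S+o_\P(\Delta\sqrt T).
\end{equation}

Write $S=\sum_BS_B$ with $S_B=2\sum_{x\in B}\xi_x\tilde A_x$. The $S_B$ are
independent given $\cZ$. Since $g$ is supported in $[-W,W]$, we have
$\|S_B\|\le C\Delta n_B^2$.

The function $\log P$ in \eqref{eq:lik} is Lipschitz in the event times. As the
intensity is bounded below,
\begin{equation}\label{eq:score}
|\partial_{t_x}\log P|\le C\,N([t_x-W,t_x+W])\le Cn_B,\qquad x\in B .
\end{equation}
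The conditional log-density of block $B$ therefore oscillates by at most
$C\Delta n_B^2$. Its law is thus within $C\Delta n_B^2$ in total variation of the
uniform law on the product of its bins. Under the uniform law, the $\xi_x$ are
independent and centered, with variance $\Delta^2/12$ in full bins. Consequently,
\[
\frac{\operatorname{Cov}(S\mid\cZ)}{T\Delta^2}
=\frac1{3T}\sum_{x\text{ in a full bin}}\tilde A_x\tilde A_x^\top
+O\Big(\frac\Delta T\sum_Bn_B^6\Big).
\]
The last term is $O_\P(\Delta)$ by Lemma~\ref{lem:blocks}. The first term is a
normalized sum of bounded functions over pairs and triples of events, so its
variance is $O(1/T)$. Because $g'$ is piecewise Lipschitz, undoing the rounding
and restoring the two end bins changes its mean by $O(\Delta)$. By
Lemma~\ref{lem:mom}(i), that mean tends to $\Sigma$. Finally,
\[
(\Delta\sqrt T)^{-3}\sum_B\E\big[\|S_B\|^3\mid\cZ\big]
\le CT^{-3/2}\sum_Bn_B^6=O_\P(T^{-1/2}).
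\]
Every subsequence has a further subsequence along which these convergences hold
almost surely, and Lyapunov's theorem applies there conditionally on $\cZ$. Hence
the conditional law of $(S-\E[S\mid\cZ])/(\Delta\sqrt T)$ converges in probability
to $\mathcal N(0,\Sigma)$ in Prokhorov distance.

\medskip
\noindent\textbf{Step 4: the conditional mean.} By \eqref{eq:zetaS}, it remains to
show that $\E[S\mid\cZ]-\E S=o_\P(\Delta\sqrt T)$. For $x$ in a full bin, let
$w_x=\frac12(\Delta^2/4-\xi_x^2)$, and let $w_x=0$ otherwise. As a function of
$t_x$, it vanishes at the ends of the bin and has derivative $\xi_x$. Integrating
by parts in \eqref{eq:lik} gives the Stein-type identity
$\E[\xi_x\mid\cZ]=-\E[w_x\,\partial_{t_x}\log P\mid\cZ]$. Thus
\[
\E[S\mid\cZ]=\E[S^\dagger\mid\cZ],\qquad
S^\dagger=-2\sum_xw_x\tilde A_x\,\partial_{t_x}\log P .
\]
The term indexed by $x$ depends only on the events within $2W$ of $t_x$. By
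\eqref{eq:score}, it is at most $C\Delta^2N([t_x-2W,t_x+2W])^2$. Group the terms
by unit time intervals and apply Lemma~\ref{lem:mom}(iii). This gives
\[
\Var\big(\E[S\mid\cZ]\big)\le\Var S^\dagger\le C\Delta^4T=o(\Delta^2T),
\]
which completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\begin{lemma}\label{lem:lin}
The losses $\ell$ and $\ell_\Delta$ converge in probability, uniformly on
$\Theta$, to a continuous function whose unique minimizer is $\theta^*$. The
matrix $H$ is positive definite. For $V\in\{\nabla\ell,\nabla\ell_\Delta\}$ and
each fixed small $\delta>0$,
\begin{equation}\label{eq:lin}
\sup\frac{\|V(\theta')-V(\theta)-H(\theta'-\theta)\|}{\|\theta'-\theta\|}
\le C\delta+o_\P(1),
\end{equation}
where the supremum is over distinct $\theta,\theta'$ within distance $\delta$ of
$\theta^*$.
\end{lemma}

\begin{proof}
By \eqref{eq:poly} and Lemma~\ref{lem:mom}, $\ell(\theta)$ converges in
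probability to a limit $\ell_\infty(\theta)$, and
$\sup_\Theta\|\nabla\ell\|=O_\P(1)$. The convergence is therefore uniform.
Lemma~\ref{lem:det}(i) gives $\sup_\Theta|\ell_\Delta-\ell|=O_\P(\Delta)$. By the
compensator identity,
\[
\ell_\infty(\theta)-\ell_\infty(\theta^*)
=\sum_i\Es\big(\lambda_i(0;\theta)-\lambda_i(0;\theta^*)\big)^2 .
\]
By \eqref{eq:pos}, a variable $b+\sum_j\int_{[-W,0)}F_j(-s)\dd N^j_s$ vanishes
almost surely only if $b=0$ and every $F_j=0$ almost everywhere. With
Assumption~\ref{ass}(c), this shows that $\theta^*$ is the unique minimizer and
that $H$ is positive definite.

Let $\ddot\phi$ be the Hessian of $\phi$ in the parameter at $\theta^*$, set to
zero at the knots. It has bounded variation in time. Let $H_T$ and $H_T^\Delta$ be
obtained by differentiating $\ell$ and $\ell_\Delta$ twice at $\theta^*$, using
this convention. Then
\[
H_T=\frac2T\sum_i\Big(\int_0^T\dot\lambda_i\dot\lambda_i^\top\dd t
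+\int_0^T\ddot\lambda_i\,(\lambda_i\dd t-\mathrm dN^i_t)\Big).
\]
By Lemma~\ref{lem:mom}, its mean tends to $H$ and its variance is $O(1/T)$. The
Riemann sum estimate in the proof of Lemma~\ref{lem:det}, together with
$\int\sup_{|v-u|\le\Delta}|F(v)-F(u)|\dd u\le2\Delta\|F\|_V$, gives
$\E\|H_T^\Delta-H_T\|\le C\Delta$.

Let $e=e_{\theta^*,\delta}$ be as in \eqref{eq:env}. For all $v$ and all
$\theta,\theta'$ in the ball,
\[
|\dot\phi(v;\theta')-\dot\phi(v;\theta)-\ddot\phi(v)(\theta'-\theta)|
\le e(v)\|\theta'-\theta\| .
\]
This follows from the $C^3$ bound away from the knots, and from the Lipschitz
bound near them. The corresponding remainder for $\phi$ is at most
$C\delta\|\theta'-\theta\|$. Insert these bounds in the gradient of
\eqref{eq:poly}. With $H_T$ or $H_T^\Delta$ in place of $H$, the supremum in
\eqref{eq:lin} is at most
\[
\frac CT\Big((\delta+\Delta)N_T+\sum_{x\ne y}
\big[(\delta+\Delta)\one_{|u|\le2W}+e(|u|)+e(|\tilde u|)\big]\Big).
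\]
This variable has mean at most $C(\delta+\Delta)$ and variance $O(1/T)$, which
proves \eqref{eq:lin}.
\end{proof}

\noindent\textbf{Part (a).} Fix $\delta$ so small that, by \eqref{eq:lin},
$\ell_\Delta$ is $c$-strongly convex on the ball of radius $\delta$ around
$\theta^*$ with probability tending to one. By uniform convergence, the following
also holds with probability tending to one. For every $b$ with
$\|b\|\le\sup_\Theta\|\beta_\Delta\|$, all minimizers of
$\ell_\Delta(\theta)-b^\top\theta$ lie in the interior of that ball.

On this event the minimizer $\vartheta(b)$ is unique, solves
$\nabla\ell_\Delta(\vartheta(b))=b$, and is $C$-Lipschitz in $b$. By
Proposition~\ref{prop:bias}, $\vartheta\circ\beta_\Delta$ is a contraction of
$\Theta$ with ratio $C\omega^2$. Its fixed point is $\tr$, and
\begin{equation}\label{eq:fix}
\nabla\ell_\Delta(\tr)=\beta_\Delta(\tr),\qquad
\|\td-\tr\|=\|\vartheta(0)-\vartheta(\beta_\Delta(\tr))\|\le C\omega^2 .
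\end{equation}
This proves (a).

\medskip
\noindent\textbf{Part (b).} By Lemma~\ref{lem:lin} and \eqref{eq:fix}, the three
estimators are consistent. In particular,
$\nabla\ell(\tc)=\nabla\ell_\Delta(\td)=0$ with probability tending to one. The
Lipschitz constant of $\beta_\Delta$ tends to zero, so \eqref{eq:lin} also holds
for $V=\nabla\ell_\Delta-\beta_\Delta$. For each of the three choices of $V$, and
any consistent $\theta_1,\theta_2$, it follows that
\begin{equation}\label{eq:inv}
\theta_1-\theta_2=H^{-1}\big(V(\theta_1)-V(\theta_2)\big)
+o_\P(1)\,\|V(\theta_1)-V(\theta_2)\| .
\end{equation}
The vector $\nabla\ell(\theta^*)$ is centered with variance $O(1/T)$, so
\eqref{eq:inv} gives $\tc-\theta^*=O_\P(T^{-1/2})$.

Now take $V=\nabla\ell_\Delta-\beta_\Delta$. With probability tending to one,
$V(\tr)=0$ and $V(\tc)=D(\tc)-\beta_\Delta(\tc)$. The latter is $O_\P(\Delta)$ by
Lemma~\ref{lem:det}(i) and Proposition~\ref{prop:bias}. It equals
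$\zeta+o_\P(\omega/\sqrt T)$ by Proposition~\ref{prop:grad}. Therefore
$\tr-\tc=O_\P(\Delta)$ and
\begin{equation}\label{eq:rep}
\tr-\tc=-H^{-1}\zeta+o_\P(\omega/\sqrt T).
\end{equation}
Proposition~\ref{prop:grad} gives the rate and the Gaussian limit.

It remains to prove nondegeneracy. Suppose that $v^\top\Sigma v=0$. Applying
\eqref{eq:pos} to configurations with two events shows that $v^\top g'=0$ almost
everywhere. Since $g$ is Lipschitz with compact support, $v^\top g=0$. Let
$F_{ij}=v^\top\dot\phi_{ij}$. Denote Fourier transforms by hats and conjugate
transposes by a superscript $\mathsf H$. Then
$\hat K=(I-\hat\phi)^{\mathsf H}(I-\hat\phi)-I$, so
\[
\hat F^{\mathsf H}(I-\hat\phi)+(I-\hat\phi)^{\mathsf H}\hat F=0 .
\]
The function $X=F+F*\psi$ has transform $\hat F(I-\hat\phi)^{-1}$, and hence
$\hat X^{\mathsf H}+\hat X=0$. This means that $X(-u)^\top+X(u)=0$ almost
everywhere. As $X$ vanishes on the negative half-line, $X=0$, and so
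$F=X-X*\phi=0$. By Assumption~\ref{ass}(c), the $\eta$-component of $v$ is zero.

Finally, let $w=(0,w_\eta)$ satisfy $w^\top\Gamma w=0$. Then $H^{-1}w$ has zero
$\eta$-component. So $w^\top H^{-1}w=0$, and $w=0$.

\medskip
\noindent\textbf{Part (c).} Apply \eqref{eq:inv} with $V=\nabla\ell_\Delta$. By
\eqref{eq:fix} and Proposition~\ref{prop:bias},
\[
V(\td)-V(\tr)=-\beta_\Delta(\tr)=-\beta_\Delta(\theta^*)+o_\P(\omega^2).
\]
Hence $\td-\tr=-H^{-1}\beta_\Delta(\theta^*)+o_\P(\omega^2)$, which is the claim.
\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

By \eqref{eq:rep},
\begin{equation}\label{eq:any}
\bar\theta-\tc=(\bar\theta-\tr)-H^{-1}\zeta+o_\P(\omega/\sqrt T),
\end{equation}
where $\bar\theta-\tr$ is $\cZ$-measurable and the remainder does not depend on
$\bar\theta$.

\medskip
\noindent\textbf{Part (a).} Let $\gamma=\mathcal N(0,\Gamma)$ and
$Y=\sqrt T(\bar\theta-\tr)/\Delta$. Let $\mathcal K^\varepsilon$ be the closed
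$\varepsilon$-neighborhood of $\mathcal K$, which is convex and symmetric. By
\eqref{eq:any} and the conditional limit in Proposition~\ref{prop:grad},
\begin{align*}
\P\Big(\frac{\sqrt T}\Delta(\bar\theta-\tc)\in\mathcal K\Big)
&\le\P\Big(-\frac{\sqrt T}{\Delta}H^{-1}\zeta\in\mathcal K^\varepsilon-Y\Big)+o(1)\\
&\le\E\,\gamma(\mathcal K^{2\varepsilon}-Y)+\varepsilon+o(1).
\end{align*}
The inequality of \citet{anderson} states that translating a symmetric convex set
cannot increase its measure under a centered Gaussian law. The expectation is
thus at most $\gamma(\mathcal K^{2\varepsilon})$, and the bound follows on letting
$\varepsilon\to0$. Since $\Gamma\ne0$, centered spheres are $\gamma$-null. So
Theorem~\ref{thm:upper}(b) gives equality for $\tr$ on balls.

\medskip
\noindent\textbf{Part (b).} By \eqref{eq:jump}, there are $i,j$, a lag
$u_0\in\{0,W\}$ and a unit vector $v$ such that
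\[
u\mapsto v^\top\big(\dot\phi_{ij}(u;\theta^*)+\dot\phi_{ji}(-u;\theta^*)\big)
\]
has one-sided limits at $u_0$ that differ by some $l_0>0$. By \eqref{eq:poly},
$Tv^\top\nabla\ell(\theta^*)$ equals a constant plus $\sum_BX_B$, where
\[
X_B=\sum_{x\in B}v^\top\dot f(x)+\sum_{x\ne y\in B}v^\top\dot q(x,y).
\]
The $X_B$ are independent given $\cZ$, and $\nabla\ell_\Delta(\theta^*)$ is
$\cZ$-measurable. Multiplying \eqref{eq:any} by $Tv^\top H$ therefore gives
\begin{equation}\label{eq:smallball}
\P\big(\|\bar\theta-\tc\|\le\varepsilon\sqrt{\Delta/T}\big)
\le\P\Big(\sum_BX_B\in\mathcal I\Big)+o(1),
\end{equation}
for a $\cZ$-measurable interval $\mathcal I$ of length
$C\varepsilon\sqrt{T\Delta}$.

Call a block \emph{critical} if it consists of exactly two events $(t,i)$ and
$(s,j)$, both in full bins, with $\tilde t-\tilde s=u_0$. The line $t-s=u_0$ cuts
the product of the two bins into two triangles of equal area. The factor of
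\eqref{eq:lik} belonging to this block is bounded above and below by positive
constants, so each triangle has conditional probability at least $c$. The
functions $\dot f$ and $\dot J$ are Lipschitz in the event times. On the two
triangles, $X_B$ is thus within $O(\Delta)$ of two constants that differ by
$2l_0$. Write $Q(X,l)=\sup_b\P(b\le X\le b+l\mid\cZ)$. For small $\Delta$, we have
shown that
\begin{equation}\label{eq:crit}
Q(X_B,l_0)\le1-c\qquad\text{for every critical block.}
\end{equation}

We now count critical blocks. Take $\lfloor T/(9W)\rfloor$ consecutive windows of
length $9W$, starting at time $0$. Call a window \emph{fresh} if its first third
is empty. Call a fresh window \emph{successful} if its last third is empty and its
middle third contains exactly two events $(t,i)$ and $(s,j)$, with
$\tilde t-\tilde s=u_0$. Each successful window contains a critical block.

By Lemmas~\ref{lem:blocks} and~\ref{lem:mom}(iii), the number $n_f$ of fresh
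windows is at least $cT$ with probability tending to one. The process restarts
after the first third of a fresh window. Given the past, such a window is
therefore successful with a fixed probability $\pi$. We have $\pi\ge c\Delta$,
because the admissible pairs $(t,s)$ have area at least $c\Delta$ and the
likelihood of a two-event configuration is bounded below. If $n_s$ is the number
of successful windows, $n_s-\pi n_f$ is a sum of martingale differences with
variance at most $C\pi T$. Since $\pi T\to\infty$, we get $n_s\ge cT\Delta$ with
probability tending to one.

The Kolmogorov--Rogozin inequality \citep{rogozin} states that, for independent
real variables and $l\ge l_0$,
\[
Q\Big(\sum_BX_B,\,l\Big)\le\frac{Cl}{l_0}
\Big(\sum_B\big(1-Q(X_B,l_0)\big)\Big)^{-1/2},
\]
with a universal constant $C$. Apply it conditionally on $\cZ$, with $l$ the
length of $\mathcal I$, which exceeds $l_0$ eventually. On the event that there
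are at least $cT\Delta$ critical blocks, \eqref{eq:crit} bounds the right-hand
side by $C\varepsilon$. Together with \eqref{eq:smallball}, this proves (b). \qed

\end{document}
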